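\documentclass[final,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\Am}{\bm{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Ts}{T_\mathrm{s}}
\newcommand{\Nc}{N_\mathrm{C}}
\newcommand{\Np}{N_\mathrm{P}}
\newcommand{\ii}{\mathrm{i}}
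\def\endstatement{\hfill$\square$}

\begin{document}
\begin{frontmatter}

\title{Optimal Cost Extrapolation for Time-varying Convex Optimization without a Static Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Extrapolation-based prediction-correction methods reach order $I$ in the sampling period by forecasting the next cost with a signed combination of the last $I$ costs. Their analysis requires a Hessian that is constant in time, since otherwise the forecast need not be convex. We ask how well the next minimizer can be predicted without this requirement, by any method that knows all past costs and has unlimited computing power. We determine the minimax error exactly. It is attained by the usual Lagrange weights up to a critical variation of the curvature, and beyond it by weights that keep the forecast strongly convex for every sequence of costs. When the curvature varies freely and the condition number is $\kappa$, order $I$ is impossible with a window of at most $1+(\kappa-1)(I-1)^2$ past costs, and possible with a window of at least $1+\kappa(I-1)^2$. We find the sharp growth of the error constant, both in $\kappa$ and in $I$, and derive tracking bounds for primal and dual algorithms.
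\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Streaming data lead to optimization problems that change while they are being solved; see \citet{survey} for an overview. We consider the sampled problem
\begin{equation}\label{eq:problem}
\x_k^*=\argmin_{\x\in\R^n}\ f_k(\x)+g(\x),\qquad f_k=f(\cdot\,;k\Ts),\quad k\in\mathbb N,
\end{equation}
where $\Ts$ is the sampling period, $f_k$ is $\mu$-strongly convex and $L$-smooth, and $g$ is convex but possibly non-smooth. A prediction-correction method estimates $\x_k^*$ before $f_k$ is revealed, and refines the estimate afterwards.

\citet{bcs} compute the prediction from the extrapolated cost
\begin{equation}\label{eq:lagrange}
\hat f_k=\sum_{j=1}^I(-1)^{j-1}\binom Ij f_{k-j}.
\end{equation}
They assume that the $I$-th time derivative of the gradient at the point $\x_k^*$ is bounded by $C(I)$, and that the Hessian does not depend on time. The minimizer of $\hat f_k+g$ is then within $C(I)\Ts^I/\mu$ of $\x_k^*$, although the optimal trajectory may be only Lipschitz. The static Hessian serves to keep $\hat f_k$ strongly convex. It excludes, for instance, least squares with a time-varying regression matrix.

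One might expect that a better predictor would make this hypothesis unnecessary. Consider, however, the scalar costs
\[
f_{k-2}(x)=\mu x^2,\qquad f_{k-1}(x)=\tfrac\mu2x^2,\qquad f_k(x)=\tfrac\mu2(x-r)^2 .
\]
Their gradients at $x_k^*=r$ are $2\mu r$, $\mu r$ and $0$. They are linear in time for every $r$, and yet the two past costs say nothing about $r$. The obstacle is thus a lack of information. This raises our question: \emph{without a static Hessian, how accurately do the past costs determine the next minimizer?}

Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item We compute the minimax prediction error over all predictors (Theorem~\ref{th:minimax}). It equals
\[
\varepsilon\,/\max\{\mu-\eta,\ \delta_{I,M}\}.
\]
Here $\varepsilon$ plays the role of $C(I)\Ts^I$ on a window of $M$ past costs, $\eta$ measures the variation of the curvature, and $\delta_{I,M}$ is the value of a linear program. The first branch is attained by~\eqref{eq:lagrange}. The second is attained by a linear extrapolation that is strongly convex for \emph{every} sequence of costs. No nonlinear or randomized rule does better.

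\item We quantify the price of a freely varying Hessian in terms of $\kappa=L/\mu$. The window must grow from $I$ to about $\kappa(I-1)^2$ (Theorem~\ref{th:window}). However long the window, the error grows by a factor of order $\kappa^{I-1}$, whose leading constant we identify. As $I\to\infty$, the best factor is $((2/\pi+o(1))\kappa_*I)^I$ with $\kappa-1<\kappa_*<\kappa$ (Theorem~\ref{th:constant}).

\item We obtain primal and dual tracking bounds with a prediction term of order $I$, which need neither a static Hessian nor a differentiable optimal trajectory (Corollaries~\ref{co:primal} and~\ref{co:dual}).
\end{enumerate}

\subsection{Related work}

Taylor-based predictions \citep{simonetto16,simonetto17} allow the Hessian to vary, but they are of second order and use bounds on third derivatives. \citet{musavi} study them under varying computational budgets. \citet{sharp} point out that the static Hessian is restrictive, and reach any order without it by extrapolating past iterates. Their method is for unconstrained smooth problems, and its order-$I$ guarantee assumes a bounded $I$-th derivative of the optimal trajectory. This typically fails when $g$ is an $\ell_1$ norm or an indicator function. \citet{madden} prove lower bounds on the tracking error that come from a limited number of gradient calls. Ours hold with unlimited access to the past.

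The optimality of linear rules for recovering a linear functional on a convex symmetric class is a classical result of Smolyak; see \citet{micchelli}. Our proof uses the same kind of duality, although here the quantity to recover is a minimizer and the class of costs is not convex.

The convexity of the forecast amounts to an $\ell_1$ bound on the weights. The resulting design problem also arises in sigma-delta quantization. The explicit weights behind the upper bound in Theorem~\ref{th:constant}(i), and their estimates, are due to \citet{gunturk}. \citet{dgk} optimize over weights with exactly $I$ nonzero entries. In our notation, and in the case where $\kappa_*$ is explicit, their filters give the constant $e/4\approx0.680$. The optimum over all weights is $2/\pi\approx0.637$. Our lower bound for this constant is a Bode-integral argument, and the proof of Theorem~\ref{th:window}(ii) uses the discretization argument of \citet{ehlich}.

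\smallskip
\noindent\textbf{Organization.} Section~\ref{sec:background} collects the classical facts that we use. Section~\ref{sec:algorithms} defines the predictors, and Section~\ref{sec:primal} states the main results. Section~\ref{sec:dual} treats linear constraints, and Section~\ref{sec:examples} works out orders two and three. The longer proofs are in the appendices.

\section{Mathematical Background}\label{sec:background}

\subsection{Notation}
The class $\mathcal S_{\mu,L}$ consists of the twice differentiable functions whose Hessians have eigenvalues in $[\mu,L]$, and $\Gamma_0$ of the closed, convex and proper functions. Throughout, $0<\mu<L$ and
\[
m_\pm=\frac{L\pm\mu}2,\qquad \gamma=\frac{m_+}{m_-}=\frac{\kappa+1}{\kappa-1}.
\]
For sequences indexed by time and by lag, respectively, we write
\[
\Delta^Ia_k=\sum_{l=0}^I(-1)^l\binom Il a_{k-l},\qquad
(\D\phi)_i=\sum_{l=0}^I(-1)^l\binom Il\phi_{i+l}.
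\]
For samples of a function $F$ taken with step $h$, these differences have norm at most $h^I\sup\norm{F^{(I)}}$. For a sequence, a power series or a Fourier series, $\norm{\cdot}_1$ is the sum of the moduli of the coefficients. This norm is submultiplicative.

\subsection{Approximation theory}
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item Let $P$ be a polynomial of degree at most $d$ with $|P|\le1$ on $[-1,1]$. Then $|P''|\le d^2(d^2-1)/3$ on $[-1,1]$, and $|P(x)|\le T_d(|x|)$ for $|x|\ge1$, where $T_d$ is the Chebyshev polynomial \citep{rivlin}.
\item A divided difference of order $I$ on distinct integers is a convex combination of the divided differences on $I+1$ consecutive integers in the same range \citep{deboor}.
\item Bounds on $F$ and $F^{(I)}$ over $[0,\infty)$ imply bounds on all intermediate derivatives (Landau--Kolmogorov inequality). Here and below, a bound on $F^{(I)}$ means that $F^{(I-1)}$ is Lipschitz with that constant.
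\end{enumerate}
For $I\ge2$ we define
\begin{equation}\label{eq:landau}
\Lambda_I=\max\bigl\{-F'(0):\ F(0)=1,\ |F|\le1\text{ and }|F^{(I)}|\le1\text{ on }[0,\infty)\bigr\}.
\end{equation}
The maximum exists by (A3) and the Arzel\`a--Ascoli theorem, and $F(t)=e^{-t}$ shows that $\Lambda_I\ge1$. It is the Landau--Kolmogorov constant of the half-line for the first derivative \citep{schoenberg}. In particular, $\Lambda_2=2$ and $\Lambda_3^3=243/8$.

\subsection{Complex and Fourier analysis}
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item Let $F(\omega)=\int_0^\infty e^{-\omega x}\varphi(x)\,dx$ converge absolutely for $\omega>0$. Then $\varphi=0$ a.e.\ on $[0,A]$ if and only if $\limsup_{\omega\to+\infty}\omega^{-1}\log|F(\omega)|\le-A$ \citep{doetsch}.
\item Let $F$ be holomorphic with $|F|\le B$ on $\operatorname{Re}\omega>0$, and suppose that $\limsup_{\omega\to+\infty}\omega^{-1}\log|F(\omega)|\le-A$. Then $|F(\omega)|\le Be^{-A\operatorname{Re}\omega}$ on this half-plane \citep[Chapter~6]{boas}.
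\item If $F$ is Lipschitz on the unit circle, then for every integer $K\ge1$ the Cauchy--Schwarz inequality gives $\norm F_1\le\sqrt{2K+1}\,\norm F_{L^2}+\sqrt{2/K}\,\norm{F'}_{L^2}$. Hence uniformly Lipschitz functions that tend to zero pointwise also tend to zero in $\norm\cdot_1$.
\end{enumerate}

\section{Prediction-Correction Algorithms}\label{sec:algorithms}

\subsection{Methodology}
We use the scheme of \citet{bcs} with a forward-backward solver. Given a forecast $\hat f_k$, let
\[
\T_k\x=\prox_{g/m_+}\bigl(\x-\nabla f_k(\x)/m_+\bigr),\qquad
\hat\T_k\x=\prox_{g/m_+}\bigl(\x-\nabla\hat f_k(\x)/m_+\bigr).
\]
The operator $\T_k$ is a contraction with factor $\lambda=1-\mu/m_+$ and fixed point $\x_k^*$. Each period has two stages.
\begin{itemize}[leftmargin=*]
\item \emph{Prediction}: before $f_k$ is revealed, compute $\hat\x_k=\hat\T_k^{\Np}\x_{k-1}$.
\item \emph{Correction}: once $f_k$ is revealed, compute $\x_k=\T_k^{\Nc}\hat\x_k$.
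\end{itemize}

\subsection{Convex extrapolation}

\begin{definition}
Real weights $\ell=(\ell_1,\dots,\ell_M)$ have \emph{order $I$} if
\[
S_\ell(z):=1-\sum_{j\ge1}\ell_jz^j=(1-z)^IU_\ell(z)
\]
for a polynomial $U_\ell(z)=\sum_{i=0}^{M-I}u_iz^i$. Their forecast is $\hat f_k=\sum_j\ell_jf_{k-j}$. The weights are \emph{convexity-preserving} if
\[
\hat\mu(\ell):=m_+-m_-\norm\ell_1>0,\qquad\text{that is, if }\norm\ell_1<\gamma.
\]
\end{definition}

The Lagrange weights~\eqref{eq:lagrange} are those with $U_\ell=1$. Since $\sum_j\ell_j=1$, we always have $\hat\mu(\ell)\le\mu$ and
\begin{equation}\label{eq:hessian}
\norm{\nabla^2\hat f_k(\x)-m_+\mathrm{Id}}\le m_-\norm\ell_1=m_+-\hat\mu(\ell).
\end{equation}
Convexity-preserving weights therefore give $\hat f_k\in\mathcal S_{\hat\mu,\,L+\mu-\hat\mu}$ for all costs in $\mathcal S_{\mu,L}$. The curvature $\hat\mu(\ell)$ is attained by quadratics with curvature $\mu$ where $\ell_j>0$ and $L$ where $\ell_j<0$.

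The quantity that governs our results is
\begin{equation}\label{eq:delta}
\delta_{I,M}=\sup\left\{\frac{\max\{\hat\mu(\ell),0\}}{\norm{U_\ell}_1}:\ \ell\in\R^M\text{ has order }I\right\},\qquad \delta_I=\sup_{M\ge I}\delta_{I,M}.
\end{equation}
It has a dual description. We call $\phi=(\phi_0,\dots,\phi_M)$ a \emph{profile} if $\phi_0=0$ and $\phi_1,\dots,\phi_M\in[\mu,L]$. The example in Section~\ref{sec:intro} is built on the profile $(0,\mu,2\mu)$, a history of curvatures that extrapolates to zero.

\begin{lemma}\label{le:duality}
We have
\[
\delta_{I,M}=\min_{\phi\text{ profile}}\ \max_{0\le i\le M-I}|(\D\phi)_i|\ \in[0,\mu].
\]
If $\delta_{I,M}>0$, the first supremum in~\eqref{eq:delta} is attained, and optimal weights can be computed by linear programming.
\end{lemma}
\begin{proof} See \ref{pf:duality}. \end{proof}

\section{Primal Online Algorithms}\label{sec:primal}

\subsection{Assumptions}

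\begin{assumption}\label{as:class}
For all $k$, $f_k\in\mathcal S_{\mu,L}$. Moreover, $g\in\Gamma_0$.
\end{assumption}

\begin{assumption}\label{as:drift}
For all $k$ and $\x$, $\norm{\nabla f_{k+1}(\x)-\nabla f_k(\x)}\le C_0\Ts$.
\end{assumption}

\begin{assumption}\label{as:smooth}
There are integers $M\ge I\ge2$ and constants $\varepsilon>0$, $\eta\ge0$ such that, for all $k\ge M$ and all $\x$,
\begin{equation}\label{eq:smooth}
\norm{\Delta^I\nabla f_{k-i}(\x)}\le\varepsilon+\eta\norm{\x-\x_k^*},\qquad 0\le i\le M-I.
\end{equation}
\end{assumption}

Inequality~\eqref{eq:smooth} involves the costs $f_{k-M},\dots,f_k$. At $\x=\x_k^*$ it is the sampled form of the derivative bound of \citet{bcs}, with $\varepsilon=C(I)\Ts^I$. Once it holds at that point, it holds everywhere with $\eta=\sup_{j,\x}\norm{\Delta^I\nabla^2f_j(\x)}$, and this number never exceeds $2^Im_-$. Thus $\eta=2^Im_-$ leaves the Hessian unrestricted. At the other end, the hypotheses of \citet{bcs} imply~\eqref{eq:smooth} with $\eta=0$ for every $M$.

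\subsection{Minimax prediction error}

A \emph{predictor} is any sequence of maps $(g,f_0,\dots,f_{k-1})\mapsto\hat\x_k$. It may depend on all the constants above. For a fixed dimension $n\ge1$, we define
\[
\E=\inf_{\text{predictors}}\ \sup\ \limsup_{k\to\infty}\norm{\hat\x_k-\x_k^*},
\]
where the supremum runs over the problems that satisfy Assumptions~\ref{as:class} and~\ref{as:smooth}. We first bound the error of the two extrapolation rules.

\begin{lemma}\label{le:upper}
Let Assumptions~\ref{as:class} and~\ref{as:smooth} hold. Use either
\begin{enumerate}[label=(\alph*)]
\item the Lagrange weights, if $\eta<\mu$, and set $\tau=\varepsilon/(\mu-\eta)$ and $\hat\lambda=1-(\mu-\eta)/m_+$; or
\item convexity-preserving weights $\ell\in\R^M$ of order $I$, and set $\tau=\varepsilon\norm{U_\ell}_1/\hat\mu(\ell)$ and $\hat\lambda=1-\hat\mu(\ell)/m_+$.
\end{enumerate}
Then, for $k\ge M$ and all $\x$,
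\begin{equation}\label{eq:step}
\norm{\hat\T_k\x-\x_k^*}\le\hat\lambda\norm{\x-\x_k^*}+(1-\hat\lambda)\tau.
\end{equation}
In particular, $\hat\T_k$ has a fixed point, and all its fixed points are within $\tau$ of $\x_k^*$.
\end{lemma}
\begin{proof} See \ref{pf:upper}. \end{proof}

The next result turns a profile into a problem whose minimizer contains a new, unobservable sign at every step.

\begin{proposition}\label{pr:lower}
Let $\eta>0$ and let $r>0$ satisfy $r\max\{\mu-\eta,\delta_{I,M}\}<\varepsilon$. Then there are $v>0$ and, for each sequence of signs $(s_k)$, smooth costs $f_k:\R\to\R$ such that, with $g=0$:
\begin{enumerate}[label=(\roman*)]
\item $f_k$ depends only on the sign $s_k$, and $x_k^*=vk+s_kr$;
\item Assumptions~\ref{as:class} and~\ref{as:smooth} hold;
\item $|f_{k+1}'-f_k'|\le cr$, where $c$ depends only on $I,\mu,L,\eta$.
\end{enumerate}
\end{proposition}
\begin{proof} See \ref{pf:lower}. \end{proof}

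The two bounds match.

\begin{theorem}[Minimax error]\label{th:minimax}
In every dimension,
\begin{equation}\label{eq:minimax}
\E=\frac{\varepsilon}{\max\{\mu-\eta,\ \delta_{I,M}\}},
\end{equation}
with $\E=+\infty$ if the denominator vanishes. When $\E$ is finite, it is attained by any fixed point of $\hat\T_k$. One uses the Lagrange weights if $\mu-\eta\ge\delta_{I,M}$, and optimal weights in~\eqref{eq:delta} otherwise.

Moreover, if $\eta>0$ and $0<r<\E$, then every predictor has error at least $r$ \emph{at every step} on some admissible problem. There is also a distribution of admissible problems on which every randomized predictor has expected error at least $r$ at every step.
\end{theorem}
\begin{proof} See \ref{pf:minimax}. \end{proof}

\begin{remark}[The two regimes]
If the Hessian itself has a bounded $I$-th time derivative, then $\eta=O(\Ts^I)$, and the Lagrange weights are optimal for small $\Ts$. The second branch concerns curvature that is rough in time or coarsely sampled. For $\eta\ge\mu$ the error is $\varepsilon/\delta_{I,M}$, against $\varepsilon/\mu$ with a static Hessian. The exact price of dropping that hypothesis is therefore $\mu/\delta_{I,M}$, which depends only on $I$, $M$ and $\kappa$.
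\end{remark}

\begin{remark}[Bounded drift]
Let $\eta>0$ be fixed, and impose Assumption~\ref{as:drift} as well. By Proposition~\ref{pr:lower}(iii), the minimax error is then at least $\min\{\E,C_0\Ts/c\}$. If $\E$ is finite and $\varepsilon=C(I)\Ts^I$, formula~\eqref{eq:minimax} thus remains exact for small $\Ts$. If $\E=+\infty$, no predictor improves on the order $\Ts$ of the rule $\hat\x_k=\x_{k-1}^*$.
\end{remark}

\subsection{Window length and error constant}

We now determine when the price $\mu/\delta_{I,M}$ is finite, and how large it is.

\begin{theorem}[Window length]\label{th:window}
Let $M\ge I\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $M\le1+(\kappa-1)(I-1)^2$, then $\delta_{I,M}=0$.
\item If $M\ge1+\kappa(I-1)^2$, then $\delta_{I,M}>0$.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{pf:window}. \end{proof}

To describe high orders we need one more constant. We say that a real summable sequence $(\ell_j)_{j\ge1}$ \emph{reproduces} $a>0$ if
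\begin{equation}\label{eq:reproduce}
\sum_{j\ge1}\ell_j\cos\bigl(y\sqrt{j-1}\bigr)=\cosh y\qquad\text{for }|y|\le a.
\end{equation}
Let $\alpha$ be the supremum of the numbers reproduced by sequences with $\norm\ell_1\le\gamma$, and set $\kappa_*=4/\alpha^2$.

\begin{theorem}[Error constant]\label{th:constant}
Let $I\ge2$ and $\kappa>1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $M\ge1+\lceil5\kappa\rceil(I-1)^2$, then
\[
\frac{(\kappa-1)^I}{\kappa+1}\,\frac{I!}{\sqrt I}\ \le\ \frac{\mu}{\delta_{I,M}}\ \le\ \frac{3\lceil5\kappa\rceil^{I-1}(I-1)!}{I}.
\]
The upper bound is achieved by polynomial extrapolation from the $I$ lags $1+\lceil5\kappa\rceil m^2$, $0\le m<I$. These weights have $\hat\mu\ge\mu/2$.
\item For fixed $I$,
\[
\lim_{\kappa\to\infty}\ \frac{1}{\kappa^{I-1}}\,\frac\mu{\delta_I}=\frac{\Lambda_I^I}{2^{I-1}}.
\]
\item For fixed $\kappa$,
\[
\lim_{I\to\infty}\ \frac1I\Bigl(\frac\mu{\delta_I}\Bigr)^{1/I}=\frac2\pi\,\kappa_*,\qquad\text{and}\qquad\kappa-1<\kappa_*<\kappa.
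\]
If $\pi^2/\arcosh^2\gamma$ is an integer, then $\kappa_*=4/\arcosh^2\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{pf:explicit}, \ref{pf:kappa} and \ref{pf:order}. \end{proof}

The weights in part (i) use $I$ gradients per prediction step, as the Lagrange weights do. They differ only in reaching further into the past.

\begin{remark}[Continuous time]\label{re:continuous}
Formula~\eqref{eq:minimax} is exact for the sampled Assumption~\ref{as:smooth}, and we do not claim the same value for its continuous-time counterpart. The obstruction does persist there, as we prove in \ref{pf:continuous}. In particular, keep Assumptions~1--3 of \citet{bcs} and delete only the static Hessian. Then for $\kappa\ge2$ every predictor has worst-case error at least a constant times $C_0\Ts$, whatever $I$ and $C(I)$ are.
\end{remark}

\subsection{Convergence}

\begin{corollary}\label{co:primal}
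Let Assumptions~\ref{as:class}--\ref{as:smooth} hold and let $\Np+\Nc\ge1$. With the weights and constants of Lemma~\ref{le:upper},
\[
\limsup_{k\to\infty}\norm{\x_k-\x_k^*}\le\lambda^{\Nc}\,\frac{\hat\lambda^{\Np}C_0\Ts/\mu+(1-\hat\lambda^{\Np})\,\tau}{1-\lambda^{\Nc}\hat\lambda^{\Np}}.
\]
\end{corollary}
\begin{proof}
Strong monotonicity gives $\norm{\x_k^*-\x_{k-1}^*}\le C_0\Ts/\mu$. Let $e_k=\norm{\x_k-\x_k^*}$. Iterating~\eqref{eq:step} and then applying the correction steps, we get
\[
e_k\le\lambda^{\Nc}\bigl[\hat\lambda^{\Np}(e_{k-1}+C_0\Ts/\mu)+(1-\hat\lambda^{\Np})\tau\bigr].
\]
Summing the geometric series proves the claim.
\end{proof}

For the weights of Theorem~\ref{th:minimax} we have $\tau=\E$. With $\Nc=0$, the bound then converges geometrically to the minimax error as $\Np$ grows.

\section{Dual Online Algorithms}\label{sec:dual}

Convexity-preserving weights also allow the use of dual solvers such as ADMM. Consider the problem
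\[
\min_{\x,\y}\ f_k(\x)+h(\y)\qquad\text{s.t.}\quad\Am\x+\bm B\y=\bm c,
\]
where $h\in\Gamma_0$ and $\Am$ has full row rank, with smallest singular value $\sigma_{\mathrm m}$. We assume that $d^h(\w)=h^*(\bm B^\top\w)$ is proper. The dual solution $\w_k^*$ minimizes the strongly convex function $f_k^*(\Am^\top\w)-\langle\w,\bm c\rangle+d^h(\w)$, and $\x_k^*=\nabla f_k^*(\Am^\top\w_k^*)$. Replacing $f_k$ with $\hat f_k$ defines the prediction problem and its solutions $\hat\w_k^*$ and $\hat\x_k^*$.

\begin{corollary}\label{co:dual}
Let $(f_k)$ satisfy Assumptions~\ref{as:class}--\ref{as:smooth} with this $\x_k^*$, and take the weights and $\tau$ of Lemma~\ref{le:upper}(b). Then, for $k\ge M$,
\[
\norm{\hat\x_k^*-\x_k^*}\le\tau,\qquad\norm{\hat\w_k^*-\w_k^*}\le(L+\mu)\tau/\sigma_{\mathrm m}.
\]
Suppose that, on both dual problems, $N$ steps of a solver multiply the distance to the solution by at most $\zeta(N)$. If $\zeta(\Np)\zeta(\Nc)<1$, then the dual prediction-correction iterates satisfy
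\[
\limsup_{k\to\infty}\norm{\w_k-\w_k^*}\le\frac{(L+\mu)\,\zeta(\Nc)}{\sigma_{\mathrm m}}\cdot\frac{\zeta(\Np)C_0\Ts/\mu+(1+\zeta(\Np))\,\tau}{1-\zeta(\Np)\zeta(\Nc)}.
\]
\end{corollary}
\begin{proof} See \ref{pf:dual}. \end{proof}

\section{Examples}\label{sec:examples}

\subsection{Second order}
For $I=2$ the linear program has the closed-form value
\begin{equation}\label{eq:second}
\delta_{2,M}=\max_{2\le j\le M}\frac{2\,(j\mu-L)_+}{j(j-1)}.
\end{equation}
Indeed, the forecast $\hat f_k=f_{k-1}+(f_{k-1}-f_{k-j})/(j-1)$ has $\hat\mu=(j\mu-L)/(j-1)$ and $\norm{U_\ell}_1=j/2$. This proves ``$\ge$''. Conversely, let $\delta$ be the right-hand side of~\eqref{eq:second}, and set $\phi_j=\sum_{i=0}^{j-1}(\mu-i\delta)_+$. This sequence is non-decreasing, has $\phi_1=\mu$, and has second differences in $[-\delta,0]$. Each $\phi_j$ equals $l\mu-\binom l2\delta$ for some $l\le j$, and so is at most $L$ for $j\le M$. Lemma~\ref{le:duality} now gives ``$\le$''.

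Thus $\delta_{2,M}>0$ exactly when $M>\kappa$, so Theorem~\ref{th:window}(i) is sharp for $I=2$. If $2\kappa$ is an integer and $M\ge2\kappa$, the maximum in~\eqref{eq:second} is attained at $j=2\kappa$, because
\[
j(j-1)-2(2\kappa-1)(j-\kappa)=(j-2\kappa)(j-2\kappa+1)\ge0 .
\]
For a freely varying Hessian, an optimal forecast and the minimax error are then
\[
\hat f_k=f_{k-1}+\frac{f_{k-1}-f_{k-2\kappa}}{2\kappa-1},\qquad \E=(2\kappa-1)\frac\varepsilon\mu.
\]

\subsection{Third order}
For $I=3$ and a freely varying Hessian, the error is infinite if $M\le4\kappa-3$ and finite if $M\ge4\kappa+1$. With a long window it is asymptotic to $\frac{243}{32}\kappa^2\varepsilon/\mu$ as $\kappa\to\infty$. For comparison, the synthetic benchmark of \citet{bcs} has $\kappa=4.75$, and its static Hessian allows third order with three past costs. At the same condition number and without a static Hessian, a window of sixteen costs is too short for every predictor, and a window of twenty suffices.

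\appendix

\section{Proofs for the minimax error}

\subsection{Proof of Lemma~\ref{le:duality}}\label{pf:duality}
By the minimax theorem,
\[
\min_\phi\max_i|(\D\phi)_i|=\max_{\norm u_1\le1}\ \min_\phi\ \Bigl(-\sum_iu_i(\D\phi)_i\Bigr).
\]
Let $b_0,\dots,b_M$ be the coefficients of $(1-z)^I\sum_iu_iz^i$. Then $\sum_iu_i(\D\phi)_i=\sum_jb_j\phi_j$ and $\sum_{j\ge1}b_j=-b_0=-u_0$. The inner minimum therefore equals
\[
m_+u_0-m_-\sum_{j\ge1}|b_j|,
\]
and maximizing it is a linear program. This expression vanishes at $u=0$ and is non-positive if $u_0\le0$. If $u_0>0$, it equals $u_0\hat\mu(\ell)$ for the order-$I$ weights $\ell_j=-b_j/u_0$, and the constraint reads $u_0\norm{U_\ell}_1\le1$. Hence the maximum is $\delta_{I,M}$. If it is positive, a maximizer $u$ yields optimal weights. Finally, $\delta_{I,M}\le\mu$ because $\hat\mu(\ell)\le\mu$ and $U_\ell(0)=1$. \endstatement

\subsection{Proof of Lemma~\ref{le:upper}}\label{pf:upper}
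The definition of $U_\ell$ gives
\begin{equation}\label{eq:residual}
\nabla f_k-\nabla\hat f_k=\sum_{i=0}^{M-I}u_i\,\Delta^I\nabla f_{k-i}.
\end{equation}
Let $d=\norm{\x-\x_k^*}$, and recall that the proximal operator is non-expansive. In case (a), we use~\eqref{eq:residual} at $\x$:
\[
\norm{\hat\T_k\x-\x_k^*}\le\norm{\hat\T_k\x-\T_k\x}+\lambda d\le(\varepsilon+\eta d)/m_++\lambda d.
\]
In case (b), $\hat\T_k$ is $\hat\lambda$-contractive by~\eqref{eq:hessian}, and we use~\eqref{eq:residual} at $\x_k^*$:
\[
\norm{\hat\T_k\x-\x_k^*}\le\hat\lambda d+\norm{\hat\T_k\x_k^*-\T_k\x_k^*}\le\hat\lambda d+\varepsilon\norm{U_\ell}_1/m_+.
\]
Both bounds are~\eqref{eq:step}. The continuous map $\hat\T_k$ thus sends the closed ball of radius $\tau$ about $\x_k^*$ into itself, so it has a fixed point by Brouwer's theorem. At any fixed point, \eqref{eq:step} gives $d\le\tau$. \endstatement

\subsection{Proof of Proposition~\ref{pr:lower}}\label{pf:lower}
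We let the minimizer drift so that it visits a new interval at each step. During the preceding $M$ steps, the curvature in that interval follows a nearly polynomial profile.

\emph{The profile.} Choose $R\in(r,2r]$ with $R\max\{\mu-\eta,\delta_{I,M}\}\le\varepsilon$, and let $\delta=\min\{\mu,\varepsilon/R\}$. Then
\begin{equation}\label{eq:choice}
\delta_{I,M}\le\delta,\qquad0\le\mu-\delta\le\eta,\qquad\delta R\le\varepsilon.
\end{equation}
By Lemma~\ref{le:duality}, some profile has all its differences $(\D\phi)_i$ in $[-\delta,\delta]$. The profile $(0,\mu,\dots,\mu)$ has $(\D\phi)_0=-\mu\le-\delta$ and $(\D\phi)_i=0$ for $i\ge1$. The segment between these two therefore contains a profile $\phi$ with
\[
(\D\phi)_0=-\delta,\qquad|(\D\phi)_i|\le\delta\quad(1\le i\le M-I).
\]

\emph{The costs.} Let $c_0=5+3/(\kappa-1)$. Choose smooth functions $p,q$ such that
\begin{itemize}
\item $p(y)=y$ on $[-r,r]$, $p=0$ outside $[-5r,5r]$, $|p|\le R$ and $|p'|\le1$;
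\item $q=1$ on $[-5r,5r]$, $q=0$ outside $[-c_0r,c_0r]$, $0\le q\le1$ and $\mu r|q'|\le m_-$.
\end{itemize}
Set $v=(2c_0+2^IL/\eta)r$. The intervals $Z_k=vk+[-c_0r,c_0r]$ are disjoint. Define $f_k$ by $f_k(0)=0$ and
\begin{equation}\label{eq:hard}
\begin{split}
f_k'(x)={}&m_+(x-vk)+\sum_{j=1}^M(\phi_j-m_+)\,p\bigl(x-v(k+j)\bigr)\\
&+(\mu-m_+)\,p(x-vk)-s_k\mu r\,q(x-vk).
\end{split}
\end{equation}
At each $x$, at most one of the terms after the first has a nonzero derivative, and that derivative has modulus at most $m_-$. Hence $f_k\in\mathcal S_{\mu,L}$. For $|y|\le r$ we have $f_k'(vk+y)=\mu(y-s_kr)$, which proves (i). Moreover,
\begin{equation}\label{eq:small}
|f_k'(x)-m_+(x-vk)|\le m_-R+\mu r\le Lr .
\end{equation}
So $|f_{k+1}'-f_k'|\le m_+v+2Lr$, which proves (iii).

\emph{Verification of~\eqref{eq:smooth}.} Fix $k\ge M$ and $0\le i\le M-I$. Since $I\ge2$, the operator $\Delta^I$ annihilates the first term of~\eqref{eq:hard}. Hence $\Delta^If'_{k-i}(x)=0$ if $x$ lies in none of the intervals. If $x\in Z_l$ with $l\ne k$, then $|x-x_k^*|\ge2^ILr/\eta$, and~\eqref{eq:small} gives
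\[
|\Delta^If'_{k-i}(x)|\le2^ILr\le\eta|x-x_k^*|.
\]
It remains to treat $x=vk+y\in Z_k$. For $0\le j\le M$,
\[
f'_{k-j}(x)=m_+(y+vj)+(\phi_j-m_+)p(y)+\bm1_{\{j=0\}}\,\mu\bigl(p(y)-s_krq(y)\bigr).
\]
For $i\ge1$ we obtain $|\Delta^If'_{k-i}(x)|=|(\D\phi)_i\,p(y)|\le\delta R\le\varepsilon$. For $i=0$ the difference equals
\[
\Theta(y)=(\mu-\delta)p(y)-s_k\mu rq(y).
\]
On $[-5r,5r]$, the function $\Theta$ is $(\mu-\delta)$-Lipschitz, and $|\Theta(s_kr)|=\delta r$. Outside this interval, $|\Theta|\le\mu r=\delta r+(\mu-\delta)r$ and $|y-s_kr|\ge r$. In both cases, \eqref{eq:choice} gives $|\Theta(y)|\le\varepsilon+\eta|y-s_kr|$. This proves (ii). \endstatement

\subsection{Proof of Theorem~\ref{th:minimax}}\label{pf:minimax}
Lemmas~\ref{le:duality} and~\ref{le:upper} show that the stated predictors achieve the right-hand side of~\eqref{eq:minimax}. For the lower bound, let $r>0$ be smaller than that value. It suffices to take $n=1$, since we can add $\frac\mu2x_i^2$ in each remaining coordinate.

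Let $\eta>0$, and use Proposition~\ref{pr:lower}. The prediction $\hat x_k$ depends only on $s_0,\dots,s_{k-1}$, and
\[
|\hat x_k-vk-r|+|\hat x_k-vk+r|\ge2r.
\]
We can thus choose the signs recursively so that every error is at least $r$. With independent uniform signs, the same inequality proves the claim for randomized predictors.

Let $\eta=0$, so that $\mu r<\varepsilon$. Let $P(t)=\binom{t+I-1}{I-1}$, and let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\beta_j=P(j)\chi(j/N)$ for $j\ge0$ and $\beta_j=0$ for $j<0$. Then $\Delta^I\beta_0=1$. The polynomial $P$ has degree $I-1$ and vanishes at $-1,\dots,1-I$. So for $j\ge1$, $\Delta^I\beta_j$ is a difference of the smooth function $P(t)\chi(t/N)$, and it is $O(1/N)$ uniformly in $j$. Fix $N$ with $|\Delta^I\beta|\le1$, let $K=2N+I$, and set
\[
f_k(x)=\frac\mu2\Bigl(x-r\sum_{m\ge0}s_m\beta_{k-mK}\Bigr)^2.
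\]
These costs satisfy~\eqref{eq:smooth} with $\eta=0$, and $x_{mK}^*=s_mr$. The costs before time $mK$ do not depend on $s_m$. We can therefore force an error of at least $r$ at all times $mK$. \endstatement

\subsection{Proof of Remark~\ref{re:continuous}}\label{pf:continuous}
Suppose that a profile is sampled from a smooth function $\Phi$, so that $\phi_j=\Phi(j)$. Choose a smooth $H:\R\to[\mu,L]$ with $H(0)=\mu$, $H(j)=\phi_j$ for $1\le j\le M$, and $H=m_+$ outside $(-1,M+1)$. Choose a smooth $b$, supported in $(-1,M+1)$, with $b=\Phi-H$ on $[0,M]$.

Given $r>0$, take $p,q$ as in \ref{pf:lower} with $R=2r$, enlarging $c_0$ so that $r\norm b_\infty|q'|\le m_-$. Let $v=3c_0r$ and $\theta=t/\Ts$, and define $f$ by $f(0;t)=0$ and
\[
\partial_xf(x;t)=m_+(x-v\theta)+\sum_{k\ge0}\Bigl[\bigl(H(k-\theta)-m_+\bigr)p(x-vk)+s_kr\,b(k-\theta)\,q(x-vk)\Bigr].
\]
As before, $f(\cdot\,;t)\in\mathcal S_{\mu,L}$. The samples have the form~\eqref{eq:hard}, so an error of at least $r$ can be forced at every step. We have $|\partial_t\partial_xf|\le c'r/\Ts$, with $c'$ independent of $r$ and $\Ts$. For $k-M\le\theta\le k$,
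\[
\partial_xf(x_k^*;t)=m_+v(k-\theta)+s_kr\,\Phi(k-\theta),
\]
whose $I$-th time derivative has modulus at most $r\Ts^{-I}\max_{[0,M]}|\Phi^{(I)}|$.

If $M=I$ and $\kappa\ge2$, then $M\le1+(\kappa-1)(I-1)^2$. In this case \ref{pf:window} provides a polynomial $\Phi$ of degree at most $I-1$. The $I$-th time derivative then vanishes, and we may take $r=C_0\Ts/c'$. \endstatement

\section{Proofs for the window length and the error constant}

\subsection{Proof of Theorem~\ref{th:window}}\label{pf:window}
Let $d=I-1$, $N=M-1$ and $y=d^2/N$. Write a profile as $\phi_j=m_+-m_-P(j)$. By Lemma~\ref{le:duality}, $\delta_{I,M}=0$ if and only if some polynomial $P$ of degree at most $d$ satisfies $P(0)=\gamma$ and $|P(j)|\le1$ for $j=1,\dots,M$.

(i) The polynomial $T_d(1+2(1-t)/N)$ is bounded by $1$ on $[1,M]$. Its value at $t=0$ is $T_d(1+2/N)\ge1+2y\ge\gamma$. A multiple of it is the required $P$.

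(ii) Here $y\le1/\kappa<1$. Suppose that $|P(j)|\le1$ for $j=1,\dots,M$, and let $B=\max_{[1,M]}|P|$. By (A1), $|P''|\le\frac43y^2B$ on $[1,M]$. Linear interpolation between consecutive integers then gives $B\le1+y^2B/6$. By (A1) again,
\[
|P(0)|\le B\,T_d(1+2/N)\le\frac{\cosh(2\sqrt y)}{1-y^2/6}<\frac{1+y}{1-y}\le\gamma.
\]
The strict inequality follows by comparing coefficients in
\[
\cosh(2\sqrt y)=\sum_{m\ge0}\frac{(4y)^m}{(2m)!},\qquad
\Bigl(1-\frac{y^2}6\Bigr)\frac{1+y}{1-y}=1+2y+\frac{11}6y^2+\frac53\sum_{m\ge3}y^m.
\]
Hence $P(0)\ne\gamma$, and $\delta_{I,M}>0$. \endstatement

\subsection{Proof of Theorem~\ref{th:constant}(i)}\label{pf:explicit}
\emph{Lower bound.} Let $a_0=\arcosh\gamma$, so that $a_0^2\le2(\gamma-1)=4/(\kappa-1)$. The samples of the entire function $\Phi(t)=m_+-m_-\cos(a_0\sqrt{t-1})$ form a profile. Comparing power series, we find
\[
\frac{d^I}{du^I}\cos(a_0\sqrt u)=(-a_0^2)^I\frac{I!}{(2I)!}\int_{-1}^1\cos(a_0x\sqrt u)\,d\pi_I(x),
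\]
where $\pi_I$ is the probability measure with density proportional to $(1-x^2)^{I-1}$. For $u\ge-1$, the integrand has modulus at most $\gamma$. Lemma~\ref{le:duality} therefore gives $\delta_{I,M}\le m_+a_0^{2I}I!/(2I)!$. We conclude with $\binom{2I}I\ge4^I/(2\sqrt I)$.

\emph{Upper bound.} We use the weights of \citet{gunturk}, and include their estimates for completeness. For a positive integer $\nu$ and $b=\pi/\sqrt\nu$, the Fourier series of $\cosh$ on $[-b,b]$ is
\begin{equation}\label{eq:fourier}
\cosh y=\frac{\sinh b}b\Bigl(1+2\sum_{m\ge1}\frac{(-1)^m\cos(m\sqrt\nu\,y)}{1+\nu m^2}\Bigr).
\end{equation}
Setting $y=b$ shows that the moduli of its coefficients sum to $\cosh b$.

Let $n_m=1+\nu m^2$ for $0\le m<I$. Polynomial extrapolation from these lags has order $I$, and its nonzero weights are $\ell_{n_m}=\prod_{i\ne m}n_i/(n_i-n_m)$. Extending this product to all $i\ge0$, $i\ne m$, increases its modulus. We have
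\[
\prod_{i\ge1}\Bigl(1+\frac1{\nu i^2}\Bigr)=\frac{\sinh b}b,\qquad\prod_{i\ge1,\,i\ne m}\Bigl|1-\frac{m^2}{i^2}\Bigr|=\frac12\quad(m\ge1).
\]
So the extended product has the modulus of the $m$-th coefficient in~\eqref{eq:fourier}, and $\norm\ell_1\le\cosh b$. For $\nu=\lceil5\kappa\rceil$ we get $\cosh b\le(1-b^2/2)^{-1}\le\kappa/(\kappa-1)$, and hence $\hat\mu(\ell)\ge\mu/2$.

For any sequence $\phi$, Newton's remainder formula gives
\[
\phi_0-\sum_j\ell_j\phi_j=(-1)^I\Bigl(\prod_mn_m\Bigr)\phi[0,n_0,\dots,n_{I-1}].
\]
Since $\phi[i,\dots,i+I]=(-1)^I(\D\phi)_i/I!$, (A2) shows that the coefficients of $U_\ell$ are non-negative and that
\[
\norm{U_\ell}_1=\frac{\prod_mn_m}{I!}\le\frac{\sinh b}b\cdot\frac{\nu^{I-1}(I-1)!}I.
\]
Finally, $\nu\ge6$ implies $\sinh b/b<3/2$. \endstatement

\subsection{Proof of Theorem~\ref{th:constant}(ii)}\label{pf:kappa}
Define $h>0$ by $\delta_I=m_-h^I$. Since $\gamma-1=\mu/m_-$,
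\[
\frac\mu{\delta_I}=\Bigl(\frac{\kappa-1}2\Bigr)^{I-1}\Bigl(\frac{\gamma-1}h\Bigr)^I.
\]
We must show that $(\gamma-1)/h\to\Lambda_I$ as $\gamma\downarrow1$.

Let $F$ be extremal in~\eqref{eq:landau}, and extend it to $t<0$ by its Taylor polynomial of degree $I-1$. For $\gamma$ close to $1$, there is $h'\sim(\gamma-1)/\Lambda_I$ with $F(-h')=\gamma$. For every $M$, the sequence $\phi_j=m_+-m_-F((j-1)h')$ is a profile with $|\D\phi|\le m_-(h')^I$. Thus $h\le h'$. It follows that $h\to0$ and that $\liminf(\gamma-1)/h\ge\Lambda_I$.

Conversely, Lemma~\ref{le:duality} and a diagonal argument in $M$ give a sequence $(P_j)_{j\ge0}$ with $P_0=\gamma$, $|P_j|\le1$ for $j\ge1$, and $|\D P|\le h^I$. Let $B$ be the cardinal B-spline of degree $I$, supported on $[0,I+1]$, and put
\[
F_h(t)=\sum_{j\ge0}P_j\,B(t/h-j+I),\qquad t\ge0.
\]
The partition of unity and the differentiation formula for B-splines give $|F_h|\le\gamma$ and $|F_h^{(I)}|\le1$. By (A3), the intermediate derivatives are bounded uniformly in $h$.

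On $[0,h]$, the B-splines with $j=0,\dots,I$ form a basis of the polynomials of degree at most $I$. Hence $P_j=\sum_{m=0}^Ic_{jm}h^mF_h^{(m)}(0^+)$ for $j\le I$, with $c_{jm}$ independent of $h$. The reproduction of affine functions gives $c_{j0}=1$ and $c_{11}-c_{01}=1$. Therefore
\[
\gamma=F_h(0)+O(h),\qquad\gamma-1\le P_0-P_1=-hF_h'(0)+O(h^2).
\]
Along any sequence $\gamma\downarrow1$, a subsequence of $F_h$ converges locally in $C^{I-1}$, and the limit is admissible in~\eqref{eq:landau}. Thus $\limsup(\gamma-1)/h\le\Lambda_I$. \endstatement

\subsection{Proof of Theorem~\ref{th:constant}(iii)}\label{pf:order}
We write $\omega(z)=\frac{1+z}{2(1-z)}$, which maps the unit disk onto the right half-plane.

\emph{Step 1: bounds on $\kappa_*$.} Let $a_0=\arcosh\gamma$. Equation~\eqref{eq:reproduce} implies $\alpha\le a_0$. Equation~\eqref{eq:fourier} with $\nu=\lceil\pi^2/a_0^2\rceil$ implies $\alpha\ge\pi/\sqrt\nu$. Hence
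\[
4/a_0^2\le\kappa_*\le4\nu/\pi^2<4/a_0^2+4/\pi^2,
\]
and $\kappa_*=4/a_0^2$ if $\pi^2/a_0^2$ is an integer. Now $\kappa-1=\sinh^{-2}(a_0/2)$, and for $x>0$,
\[
0<\frac1{x^2}-\frac1{\sinh^2x}=2\sum_{m\ge1}\frac{\pi^2m^2-x^2}{(\pi^2m^2+x^2)^2}\le\frac13.
\]
Therefore $\kappa-1<\kappa_*<\kappa-\frac23+\frac4{\pi^2}<\kappa$.

\emph{Step 2: reproduction is decay at $z=1$.} Let $\ell$ be summable, and let $\psi(y)$ be the right-hand side of~\eqref{eq:reproduce} minus its left-hand side. Termwise Gaussian integration gives
\[
\int_0^\infty e^{-sy^2/4}\psi(y)\,dy=\sqrt{\pi/s}\ e^{1/s}S_\ell(e^{-1/s}),\qquad s>0.
\]
We substitute $x=y^2/4$ and apply (C1). It follows that $\ell$ reproduces $2\sqrt A$ if and only if
\begin{equation}\label{eq:decay}
\limsup_{\rho\uparrow1}\,(1-\rho)\log|S_\ell(\rho)|\le-A.
\end{equation}
In that case, (C2) shows that $S_\ell(z)e^{A\omega(z)}$ is bounded in the disk.

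\emph{Step 3: the lower bound.} Suppose that $c>0$ and $\mu/\delta_I<(cI)^I$ for infinitely many $I$. For these $I$ there are weights $\ell^I$ of order $I$ with $\norm{\ell^I}_1<\gamma$ and $\norm{U_{\ell^I}}_1\le(cI)^I$. Hence
\[
|S_{\ell^I}(e^{\ii\theta})|\le(1+\gamma)\min\{1,(cI|\theta|)^I\}.
\]
Let $\mathsf P_\rho$ be the Poisson kernel, with $\rho\in(0,1)$ fixed. Since $\log|S_{\ell^I}|$ is subharmonic, for large $I$ we have
\[
\log\frac{|S_{\ell^I}(\rho)|}{1+\gamma}\le\frac I{2\pi}\int_{|\theta|<1/(cI)}\mathsf P_\rho(\theta)\log(cI|\theta|)\,d\theta\ \xrightarrow[I\to\infty]{}\ -\frac1{\pi c}\,\frac{1+\rho}{1-\rho}.
\]
A subsequence of $\ell^I$ converges coordinatewise to some $\ell$ with $\norm\ell_1\le\gamma$, and then $S_{\ell^I}(\rho)\to S_\ell(\rho)$ for every $\rho<1$. So $\ell$ satisfies~\eqref{eq:decay} with $A=2/(\pi c)$. By Step~2, $2/(\pi c)\le\alpha^2/4$, that is, $c\ge2\kappa_*/\pi$.

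\emph{Step 4: preparation for the upper bound.} Fix $0<A<\alpha^2/4$. Some $\ell$ with $\norm\ell_1\le\gamma$ reproduces $2\sqrt A+b$ for some $b>0$. Averaging~\eqref{eq:reproduce} at $y+b$ and $y-b$, we see that the sequence $\ell_j\cos(b\sqrt{j-1})/\cosh b$ reproduces $2\sqrt A$. Its series $S_0$ satisfies
\[
S_0(0)=1,\qquad S_0(1)=0,\qquad\norm{S_0}_1<1+\gamma,
\]
and $S_0e^{A\omega}$ is bounded in the disk.

Let $E_\rho(z)=(1-z)/(1-\rho z)$. Then $\norm{E_\rho}_1=2$ and $\norm{(1-z)(E_\rho-1)}_1=2(1-\rho)$. The polynomial multiples of $1-z$ are dense among the summable series that vanish at $1$. Hence $S_0E_\rho\to S_0$, and so $S_0E_\rho^3\to S_0$, in $\norm\cdot_1$ as $\rho\uparrow1$. Fix $\rho$ such that
\[
S_1:=S_0E_\rho^3=(1-z)^3V,\qquad V=S_0/(1-\rho z)^3,
\]
has $\norm{S_1}_1<1+\gamma$. Note that $S_1(0)=1$, $\norm V_1<\infty$, and $S_1e^{A\omega}$ is bounded in the disk.

\emph{Step 5: a zero of order $I$.} We replace the factor $e^{-A\omega}$ of $S_1$ with a Butterworth filter. Let
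\[
\vartheta_m=\frac{\pi(2m-1-I)}{2I},\qquad\Omega=\frac1{A\sin(\pi/(2I))},\qquad O_I(\omega)=\prod_{m=1}^I\Bigl(1+e^{\ii\vartheta_m}\frac\omega\Omega\Bigr)^{-1}.
\]
Then $\Omega/I\to2/(\pi A)$ and $\sum_me^{\ii\vartheta_m}=A\Omega$, so $O_I(\omega)\to e^{-A\omega}$ for every $\omega$. The function $O_I$ has real coefficients, and its poles lie in the open left half-plane. On the imaginary axis,
\begin{equation}\label{eq:butter}
|O_I(\omega)|^{-2}=1+|\omega/\Omega|^{2I},\qquad\Bigl|1+e^{\ii\vartheta_m}\frac\omega\Omega\Bigr|\ge\frac{\max\{1,|\omega|/\Omega\}}I,
\end{equation}
where the second bound uses $\cos\vartheta_m\ge1/I$. On this axis, logarithmic differentiation gives $|O_I'|\le2I/\Omega$ for $|\omega|\le\Omega/2$, and $|O_I'|\le I^2/\Omega\le2(I/\Omega)^2|\omega|$ otherwise. Thus $|O_I'(\omega)|\le C(1+|\omega|)$. Here and below, $C$ does not depend on $I$.

For $z=e^{\ii\theta}\ne1$, the number $\omega(z)$ is imaginary, $|\omega|\le|1-z|^{-1}$ and $|d\omega/d\theta|=|1-z|^{-2}$. So $W_I=e^{A\omega}O_I(\omega)$ satisfies $|W_I|\le1$ and $|dW_I/d\theta|\le C|1-z|^{-3}$ on the circle, and $W_I\to1$ pointwise. By (C3), $\norm{(1-z)^3(W_I-1)}_1\to0$.

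The function $\tilde S_I=S_1W_I$ is bounded and holomorphic in the disk. Its Taylor coefficients are thus the Fourier coefficients of its boundary values, and
\begin{equation}\label{eq:close}
\norm{\tilde S_I-S_1}_1\le\norm V_1\,\norm{(1-z)^3(W_I-1)}_1\longrightarrow0.
\end{equation}

\emph{Step 6: the error constant.} We have $\tilde S_I=(1-z)^I\tilde U_I$, where
\[
\tilde U_I=V\cdot(1-z)^3e^{A\omega}\cdot R_I,\qquad R_I(z)=\prod_{m=1}^I\Bigl(1-z+e^{\ii\vartheta_m}\frac{1+z}{2\Omega}\Bigr)^{-1}.
\]
The function $R_I$ has no pole in the closed disk, so $\tilde U_I$ is bounded and holomorphic in the disk. On the circle, $|1-z|^2+|1+z|^2=4$, and therefore
\[
\max\{|1-z|,\ |1+z|/(2\Omega)\}\ge1/(\Omega+1).
\]
For large $I$, \eqref{eq:butter} then gives $|R_I|\le(\Omega+1)^I$ and $|R_I'|\le2I^2(\Omega+1)^{I+1}$ on the circle. The function $(1-z)^3e^{A\omega}$ is Lipschitz there. By (C3),
\[
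\norm{\tilde U_I}_1\le CI^2(\Omega+1)^{I+1}.
\]

Truncate the Taylor series of $\tilde U_I$ to a polynomial $U_I$ with $\norm{U_I-\tilde U_I}_1\le4^{-I}$. By~\eqref{eq:close}, $(1-z)^IU_I\to S_1$ in $\norm\cdot_1$, and in particular $U_I(0)\to1$. The polynomial $(1-z)^IU_I/U_I(0)$ thus defines real weights $\ell^I$ of order $I$ with $\norm{\ell^I}_1\to\norm{S_1}_1-1<\gamma$. Hence $\hat\mu(\ell^I)$ has a positive limit, and
\[
\limsup_{I\to\infty}\frac1I\Bigl(\frac\mu{\delta_I}\Bigr)^{1/I}\le\lim_{I\to\infty}\frac{\Omega+1}I=\frac2{\pi A}.
\]
Letting $A\uparrow\alpha^2/4=1/\kappa_*$ completes the proof. \endstatement

\section{Proof of Corollary~\ref{co:dual}}\label{pf:dual}
Let $F\in\mathcal S_{a,\,L+\mu-a}$ with $a>0$. Let $\w$ and $\x$ be the dual and primal solutions when $F$ replaces $f_k$, and put $\bm e=\nabla F(\x_k^*)-\nabla f_k(\x_k^*)$. The optimality conditions are $\bm c-\Am\x\in\partial d^h(\w)$ and $\Am^\top\w=\nabla F(\x)$, and similarly for $f_k$. By the monotonicity of $\partial d^h$,
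\[
\langle\Am^\top(\w-\w_k^*),\x-\x_k^*\rangle\le0,\qquad\Am^\top(\w-\w_k^*)=\nabla F(\x)-\nabla F(\x_k^*)+\bm e.
\]
Strong convexity gives $\norm{\x-\x_k^*}\le\norm{\bm e}/a$. Smoothness then gives $\sigma_{\mathrm m}\norm{\w-\w_k^*}\le(L+\mu)\norm{\bm e}/a$.

For $F=\hat f_k$ we have $a=\hat\mu(\ell)$, and $\norm{\bm e}\le\varepsilon\norm{U_\ell}_1$ by~\eqref{eq:residual}. This proves the first two bounds. For $F=f_{k-1}$ we get $\norm{\w_{k-1}^*-\w_k^*}\le(L+\mu)C_0\Ts/(\mu\sigma_{\mathrm m})$. As in \citet[Proposition~1]{bcs}, the triangle inequality yields
\[
\begin{split}
\norm{\w_k-\w_k^*}\le\zeta(\Nc)\Bigl[&\zeta(\Np)\bigl(\norm{\w_{k-1}-\w_{k-1}^*}+\norm{\w_{k-1}^*-\w_k^*}\bigr)\\
&+(1+\zeta(\Np))\norm{\hat\w_k^*-\w_k^*}\Bigr].
\end{split}
\]
Summing the geometric series proves the last bound. \endstatement

\end{document}
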